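# The multi-terminal vertex separator problem: A finite basis for the facets with a given right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a graph with $k$ terminals, no two of which are adjacent or have a common neighbour. The multi-terminal vertex separator polytope is the convex hull of the sets of nonterminal vertices that meet all paths between terminals. We show that, for each $r$, all its nontrivial facets with integer coefficients and right-hand side $r$ come from a finite list of weighted graphs by lengthening paths. The list does not depend on the graph or on $k$. Its members have $2^{O(r)}$ edges, and for fixed $k$ only members with $O(r^{6k-4})$ edges are needed. The proof rests on a bound for the graphs in which deleting any edge decreases the size of a minimum separator. As a consequence, for fixed $r$, the valid inequalities with nonnegative integer coefficients and right-hand side at most $r$ can be separated exactly in polynomial time. This separation problem is W[1]-hard with parameter $r$.

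*Keywords:* Vertex separator problem, Multiway cut, Polytope, Facet, Critical graph, Separation algorithm

## 1. Introduction

Let $G=(V\cup T,E)$ be a graph with a set $T$ of $k$ terminals. A *terminal path* joins two distinct terminals and has its internal vertices in $V$. A *separator* is a subset of $V$ that meets every terminal path. The multi-terminal vertex separator problem, or node multiway cut problem, asks for a smallest separator. We write $\tau(G)$ for its size, and $P(G,T)$ for the convex hull of the incidence vectors of the separators.

Cornaz, Magnouche, Mahjoub and Martin [3] study $P(G,T)$ through several families of inequalities, among them the terminal path, star tree, clique star, terminal tree and extended terminal cycle inequalities. These families have a common form. A pattern is fixed, and some of its edges are replaced by paths of arbitrary length. For instance, a star tree with $q$ branches gives an inequality with right-hand side $q-1$, however long the branches are. We ask whether this form is forced. *Once the right-hand side is fixed, do finitely many patterns account for all the facets, in all graphs?*

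Complete descriptions of $P(G,T)$ are known in special cases. Naves and Jost [17] determine when the terminal path inequalities suffice. Magnouche, Mahjoub and Martin [14] describe the polytope for two classes of graphs and study its composition along one-node cutsets. Finite basis theorems are known for other polyhedra. Lipták and Lovász [12] prove one for the stable set facets of a given defect. Conforti and Kaibel [4] prove one for Steiner cut dominants with a given number of terminals. We will see that neither parameter bounds even the coefficients of the facets of $P(G,T)$.

We answer the question positively. Put
$$h(r,k)=r+\binom{2r+3q-3}{3q-2},\qquad\text{where } q=\min\{k,2r\}.$$
Then $h(r,k)\le\binom{8r}{2r}<90^r$, and $h(r,k)=O(r^{3k-2})$ for fixed $k$. Under Assumptions 1 and 2 below, we prove the following. Every nontrivial facet with integer coefficients and right-hand side $r$ is carried by a subdivision of a graph with at most $18\,h(r,k)^2$ edges, and its coefficients are constant inside each subdivided edge. Clique stars give a quadratic lower bound. We do not close this gap.

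The main step bounds the cyclomatic number of the edge-critical graphs for $\tau$. When every vertex has a pendant terminal of its own, separators are vertex covers, and sharp bounds are due to Erdős and Gallai [6] and to Erdős, Hajnal and Moon [7]. In general, Kratsch and Wahlström [11] reduce an instance with budget $r$ to $O(r^{k+1})$ vertices for fixed $k$. Eiben, Sharma and Wahlström [5] obtain size $r^{O(\log r)}$ for arbitrary $k$. These kernels are not required to be minors of the input, so they do not bound the critical graphs.

Our counting argument follows Lovász [13] and the use of gammoids in [11]. Graphs and matroids that are minimal, under both deletion and contraction, for two prescribed connectivities were bounded by Chekuri and Chuzhoy [1] and by Chen and Whittle [2]. The step that handles separators with many terminals is the uncrossing argument of Lemma 2.3.

Section 2 deals with critical graphs. Section 3 contains the finite basis theorem and two examples showing its limits. Section 4 treats separation, and Section 5 lists open questions. We first fix some notation.

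For a graph $H$, we write $V(H)$ for its nonterminal vertices and $T(H)$ for its terminals. An edge is a *terminal edge* if it has an end in $T$, and an *inner edge* otherwise. The set of inner edges is $E_0$, and $N(T)$ is the set of neighbours of terminals. We put $n=|V|$ and $x(W)=\sum_{v\in W}x_v$. Auxiliary graphs may have parallel edges. We use two assumptions from [3].

**Assumption 1.** The terminals are pairwise nonadjacent. This is assumed throughout, except for the skeletons defined in Section 2.3.

**Assumption 2.** No vertex is adjacent to two terminals. This is assumed in statements about facets. It makes $P(G,T)$ full dimensional [3, Theorem 4.1].

## 2. Critical graphs

We write $G/e$ for the graph obtained by contracting an inner edge $e$.

**Lemma 2.1.** *Deleting an edge decreases $\tau$ by at most one. Contracting an inner edge does not increase $\tau$. Subdividing an edge by a nonterminal vertex does not change $\tau$.*

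**Proof.** A separator of $G-e$, together with a nonterminal end of $e$, is a separator of $G$. The image of a separator of $G$ is a separator of $G/e$. If $e$ is subdivided by $w$, then separators of $G$ remain separators, and in a separator of the new graph $w$ can be replaced by a nonterminal end of $e$. ■

A graph $G$ without isolated vertices is *critical of order* $r\ge1$ if $\tau(G)=r$ and $\tau(G-e)<r$ for every edge $e$. It is an *obstruction* if, in addition, $\tau(G/e)<r$ for every inner edge $e$. A critical graph is simple, and each of its edges lies on a terminal path.

### 2.1. Terminal edges

The next proof adapts the persistence argument for the linear relaxation, used by Guillemot [10] and by Cygan et al. [18].

**Theorem 2.1.** *A critical graph of order $r$ has at most $2r$ terminal edges.*

**Proof.** Consider the linear program that minimizes $y(V)$ subject to $y\ge0$ and $y(P\cap V)\ge1$ for all terminal paths $P$. Its value $\nu$ is at most $r$. Garg, Vazirani and Yannakakis [9] show that it has an optimal solution of the following form. There are disjoint, pairwise nonadjacent, connected sets $U_t\ni t$, for $t\in T$, with union $U$. A vertex $v\notin U$ has $y_v=1$ if it is adjacent to at least two of these sets. It has $y_v=\frac12$ if it is adjacent to exactly one, which we denote by $U_{t(v)}$. All other values are zero. Let $W$ be the support of $y$.

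Take an optimal dual solution, which is a fractional packing of terminal paths. By complementary slackness, it saturates every vertex of $W$, and each of its paths has $y$-weight one. Such a path therefore meets $W$ in one vertex of value $1$ or in two vertices of value $\frac12$.

Keep the two end portions of each path, from its terminals to $W$. They form a flow from the terminals, through the sets $U_t$, to $W$. Each vertex of $U\setminus T$ carries at most one unit. Each $v\in W$ receives $2y_v$ units, at most one of them from any given terminal.

By flow integrality, there is a family $\mathcal Q$ of $2\nu$ paths, each going from some $t$ through $U_t$ to $W$, that are disjoint in $U\setminus T$. Each $v\in W$ is the end of $2y_v$ of these paths, and they start at distinct terminals. Each path has one terminal edge, so it suffices to show that every terminal edge is used by $\mathcal Q$.

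Suppose that a terminal edge $e$ is not used. Let $S$ be a separator of $G-e$ with $|S|<r$, and let $R_t$ be the component of $G-e-S$ containing $t$. Put
$$W'=\{v: y_v=1\}\cup\{v: y_v=\tfrac12,\ v\notin R_{t(v)}\},\qquad S'=(S\setminus U)\cup W'.$$
If $v\in W'\setminus S$, some path of $\mathcal Q$ ending at $v$ meets $S\cap U$. Hence $|S'|\le|S|$.

We claim that no edge of $G-S'$ leaves the set $R'_t=U_t\cup(R_t\setminus(U\cup S'))$. A neighbour $v\notin U\cup S'$ of $U_t$ has $y_v=\frac12$ and $t(v)=t$, so it lies in $R_t$. Now let $w\in R_t\setminus(U\cup S')$, and let $z\notin S'$ be a neighbour of $w$.

- If $z\in U_{t'}$, then $w\in W\setminus W'$. So $w\in R_{t'}$, and $t'=t$.
- If $z\notin U$, then $z\notin S$ and $wz\ne e$. So $z\in R_t$.

This proves the claim. As $t$ is the only terminal of $R'_t$, the set $S'$ is a separator of $G$ of size less than $r$, a contradiction. ■

### 2.2. Uncrossing

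A *colouring* is a map $\gamma:E\to T$ that gives colour $t$ to every edge incident with $t$. A vertex of $V$ is *mixed* if it is incident with edges of two colours. The set $M(\gamma)$ of mixed vertices is a separator.

Conversely, given a separator $S$, give colour $t$ to the edges having an end in the component of $t$ in $G-S$, and give one fixed colour to all remaining edges. Then $M(\gamma)\subseteq S$. Hence $\tau(G)=\min|M(\gamma)|$, and we call the minimizers *optimal*.

For $F\subseteq E$, let $V(F)$ be the set of nonterminal vertices incident with $F$. Put $\partial F=V(F)\cap V(E\setminus F)$ and $\lambda(F)=|\partial F|$. For each vertex $v$, the indicator of "$v\in\partial F$" is a submodular function of $F$. So $\lambda$ is submodular.

The following is a form of the pushing lemma for multiway cuts (see Marx [15]).

**Lemma 2.2.** *Let $C$ be a colour class of an optimal colouring $\gamma$, let $D=M(\gamma)\setminus V(C)$, and let $Y\subseteq E_0$. Then*
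$$\lambda(C\cap Y)\le\lambda(Y)-|D\cap V(Y)|.$$

**Proof.** We have $|M(\gamma)|=\lambda(C)+|D|$. Give all edges of $Y$ the colour of $C$. The mixed vertices of the new colouring lie in $\partial(C\cup Y)\cup(D\setminus V(Y))$. By optimality, $\lambda(C\cup Y)\ge\lambda(C)+|D\cap V(Y)|$. The result follows by submodularity. ■

For $Q\subseteq E_0$, define
$$\kappa(Q)=\min\{\lambda(Y): Q\subseteq Y\subseteq E_0\}.$$
We say that $Q$ *spans* an inner edge $e$ if $\kappa(Q+e)=\kappa(Q)$.

**Lemma 2.3.** *Let $e$ be an inner edge of an obstruction with $k$ terminals. Then $E_0-e$ is the union of $3k-2$ sets, possibly empty, none of which spans $e$.*

**Proof.** Let $e=uv$, and let $r$ be the order of the obstruction $G$. We obtain one colouring from the contraction of $e$ and one from its deletion.

A separator of $G/e$ of size less than $r$ contains the contracted vertex, since otherwise it would be a separator of $G$. So $G$ has a separator $S$ of size $r$ containing $u$ and $v$. Take a colouring with all its mixed vertices in $S$, and let $\alpha$ be its restriction to $E-e$. Whatever colour is given to $e$, the mixed vertices stay in $S$. Therefore

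(i) every extension of $\alpha$ to $e$ is optimal, and makes both $u$ and $v$ mixed.

Let $\beta$ be a colouring of $G-e$ with $r-1$ mixed vertices. Every extension of $\beta$ to $e$ must create a new mixed vertex. Therefore

(ii) in $G-e$, the edges at $u$ all have one colour $s$, the edges at $v$ all have another colour $s'$, and both sets of edges are nonempty. Giving $e$ the colour $s$ or the colour $s'$ yields an optimal colouring of $G$.

Let $A_t$ and $B_t$ be the sets of edges of $E_0-e$ that have colour $t$ in $\alpha$ and in $\beta$, respectively. Our sets are
$$B_t\quad(t\in T\setminus\{s,s'\}),\qquad A_t\cap B_s\quad(t\in T),\qquad A_t\cap B_{s'}\quad(t\in T).$$
There are $3k-2$ of them, and they cover $E_0-e$.

Suppose that one of them, $Q$, spans $e$. Then there is a set $Y$ with $Q+e\subseteq Y\subseteq E_0$ such that
$$\lambda(Y')\ge\lambda(Y)\qquad\text{whenever } Q\subseteq Y'\subseteq E_0. \tag{1}$$
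Up to exchanging $u$ and $v$, there are two cases.

*Case 1.* $Q=B_t$ with $t\notin\{s,s'\}$. Extend $\beta$ by giving $e$ colour $s$, and let $C$ be the class of colour $t$. The vertex $v$ is mixed and lies in $V(Y)\setminus V(C)$. Lemma 2.2 gives $\lambda(C\cap Y)<\lambda(Y)$. As $Q\subseteq C\cap Y$, this contradicts (1).

*Case 2.* $Q=A_t\cap B_s$. Put $A=(A_t\cap Y)+e$ and $B=B_s\cap Y$. Apply Lemma 2.2 to the extension of $\alpha$ by colour $t$, and to the two extensions of $\beta$ in (ii). We get
$$\lambda(A)\le\lambda(Y),\qquad\lambda(B)\le\lambda(Y),\qquad\lambda(B+e)\le\lambda(Y).$$
Since $Q\subseteq B$, inequality (1) yields $\lambda(B+e)\le\lambda(B)$.

The sets $\partial B$ and $\partial(B+e)$ can differ only at $u$ and $v$. By (ii), $v\in\partial(B+e)\setminus\partial B$. It follows that $u\in\partial B\setminus\partial(B+e)$. So all edges at $u$ belong to $B+e$, and hence to $A\cup B$. On the other hand, $u\in\partial A$, because $e\in A$ and, by (i), some edge at $u$ has an $\alpha$-colour other than $t$.

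Thus $u$ lies in $\partial A$ and in $\partial B$, but not in $\partial(A\cup B)$. The submodular inequality is strict at $u$, and so
$$\lambda(A\cap B)+\lambda(A\cup B)<\lambda(A)+\lambda(B)\le2\lambda(Y).$$
Both $A\cap B$ and $A\cup B$ contain $Q$ and lie in $E_0$. This contradicts (1). ■

### 2.3. The size of a critical graph

**Theorem 2.2.** *An obstruction of order $r$ with $k$ terminals has at most $\binom{2r+3k-3}{3k-2}$ inner edges.*

**Proof.** Let $X=N(T)$. By Theorem 2.1, $|X|\le2r$. For $W\subseteq V$, let $\rho(W)$ be the maximum number of disjoint paths from $W$ to $X$ in $G-T$, one-vertex paths being allowed.

We first show that $\kappa(Q)=\rho(V(Q))$ for $Q\subseteq E_0$. If $Q\subseteq Y\subseteq E_0$, then every path from $V(Q)$ to $X$ meets $\partial Y$. Indeed, its first vertex is incident with $Y$, and its last vertex is incident with a terminal edge.

Conversely, suppose that $Z\subseteq V$ meets all these paths. Let $R$ be the set of vertices reachable from $V(Q)\setminus Z$ in $G-T-Z$. Let $Y$ consist of $Q$ and all edges with an end in $R$. Since $R\cap X=\emptyset$, we have $Y\subseteq E_0$, and $\partial Y\subseteq Z$. The equality now follows from Menger's theorem.

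The function $\rho$ is the rank function of a gammoid, and gammoids are representable over the reals [16]. So there are vectors $p_v\in\mathbb R^{|X|}$, for $v\in V$, such that the space $L(Q)=\operatorname{span}\{p_v:v\in V(Q)\}$ has dimension $\kappa(Q)$ for all $Q\subseteq E_0$.

For an inner edge $e=uv$, put $p_e=p_u+\theta p_v$. Avoiding finitely many values of $\theta$, we can ensure that $p_e\in L(Q)$ only when both $p_u$ and $p_v$ lie in $L(Q)$. Then $p_e\in L(Q)$ if and only if $Q$ spans $e$.

Fix $e$. For each of the $3k-2$ sets $Q$ of Lemma 2.3, choose a linear form that vanishes on $L(Q)$ but not at $p_e$. Let $g_e$ be the product of these forms. Then $g_e(p_e)\ne0$, and $g_e(p_f)=0$ for all $f\in E_0-e$.

The polynomials $g_e$ are therefore linearly independent. They are homogeneous of degree $3k-2$ in at most $2r$ variables, which gives the bound. ■

In a critical graph, call a vertex a *corner* if it is a terminal or has degree at least three. Since every edge lies on a terminal path, the edge set splits into paths that join two distinct corners and have no corner inside. Replacing each of these paths by an edge gives a loopless multigraph, the *skeleton*. Its *order* is that of the critical graph.

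**Corollary 2.1.** *Let $G$ be critical of order $r$ with at most $k$ terminals, and let $h=h(r,k)$. Then $|E|-|V|\le h$. The skeleton of $G$ has at most $2r$ terminals, $2h$ other vertices and $3h$ edges.*

**Proof.** Theorem 2.1 bounds the number of terminals. Suppose that $\tau(G/e)=r$ for an inner edge $e$. For every edge $f\ne e$, Lemma 2.1 gives $\tau(G/e-f)\le\tau(G-f)<r$. So $G/e$ is again critical, and it has the same value of $|E|-|V|$.

Repeating this step, we reach an obstruction. It has at most $h-r$ inner edges, at most $2r$ terminal edges and at least $r$ nonterminal vertices. Hence $|E|-|V|\le h$.

If the skeleton has $m$ edges and $p$ nonterminal vertices, then $m-p=|E|-|V|\le h$ and $2m\ge3p$. This gives $p\le2h$ and $m\le3h$. ■

## 3. Polyhedral analysis

### 3.1. Folding inequalities

A *route* from $y$ to $z$ in $G$ is a sequence $y=w_0,\dots,w_l=z$, with $l\ge1$, in which consecutive terms are equal or adjacent and the internal terms belong to $V$. A *folding* of a skeleton $\Sigma$ in $G$ consists of

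- a *placement* $\psi$, which maps the terminals of $\Sigma$ injectively to $T$ and its other vertices to $V$;
- a route from $\psi(w)$ to $\psi(w')$ for each edge $ww'$ of $\Sigma$.

The routes may overlap. The *load* of $v\in V$ is $|\psi^{-1}(v)|$ plus the number of occurrences of $v$ as an internal term of a route.

**Proposition 3.1.** *Let $r\ge1$ be an integer.*

(a) *If $a$ is the load vector of a folding of a skeleton of order $r$, then $ax\ge r$ is valid for $P(G,T)$.*

(b) *If $a\in\mathbb Z_+^V$ and $ax\ge r$ is valid for $P(G,T)$, then some skeleton of order $r$ has a folding in $G$ with load vector at most $a$.*

**Proof.** (a) Subdivide each edge of the skeleton according to the length of its route. The resulting graph $K$ has pairwise nonadjacent terminals. It has a common subdivision with a critical graph of order $r$, so $\tau(K)=r$ by Lemma 2.1.

The folding maps each terminal path of $K$ to a route between two distinct terminals of $G$. Hence the preimage of a separator $S$ of $G$ is a separator of $K$. Its size is $a(S)$.

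(b) As in [3, Section 1], replace each $v\in V$ by a clique of $a_v$ copies, each adjacent to all copies of the neighbours of $v$. Terminals keep a single copy. Given a separator $S'$ of the new graph, the vertices of $V$ all of whose copies lie in $S'$ form a separator of $G$. (This includes the vertices with $a_v=0$.) Thus $|S'|\ge r$.

Delete edges as long as $\tau$ stays at least $r$, and then delete the isolated vertices. By Lemma 2.1, what remains is critical of order $r$. Mapping each copy to its original gives the required folding. ■

For example, take a star tree with $q\ge3$ branches in which the root has a nonterminal neighbour $w$. Its inequality comes from the skeleton formed by $K_q$ and $q$ pendant terminals: place $q-1$ vertices of the clique on the root, and the last one on $w$.

### 3.2. The structure of the facets

A facet is *nontrivial* if it is not defined by a bound $x_v\ge0$ or $x_v\le1$. Let $ax\ge r$ define a nontrivial facet. Supersets of separators are separators, so $a\ge0$, and hence $r>0$.

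Call a separator $S$ *tight* if $a(S)=r$. A valid inequality with $r>0$ defines a facet if and only if the incidence vectors of its tight separators span $\mathbb R^V$. In that case every vertex lies in a tight separator, and so $a_v\le r$ for all $v$.

**Lemma 3.1.** *Let $ax\ge r$ define a nontrivial facet. If $a'x\ge r$ and $a''x\ge r$ are valid and $a'+a''\le2a$, then $a'=a''=a$.*

**Proof.** Every tight separator $S$ satisfies $a'(S)=a''(S)=r$, and the tight separators span $\mathbb R^V$. ■

**Theorem 3.1.** *Let $G$ be a simple graph with $k$ terminals that satisfies Assumptions 1 and 2. Let $ax\ge r$, with $a$ integral, define a nontrivial facet of $P(G,T)$. Then $G$ has a subgraph $H$ such that*

(a) *$V(H)$ is the support of $a$, and $|T(H)|\le2r$;*

(b) *$ax\ge r$ defines a facet of $P(H,T(H))$;*

(c) *$H$ is the union of at most $18\,h(r,k)^2$ internally disjoint paths, called segments. The internal vertices of each segment are nonterminal, have degree two in $H$, and all have the same coefficient.*

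**Proof.** By Proposition 3.1 and Lemma 3.1, $a$ is exactly the load vector of a folding of a skeleton of order $r$. By Corollary 2.1, this folding has $m\le3h(r,k)$ routes. If a route is replaced by another route with the same ends, the new load vector again gives a valid inequality with right-hand side $r$.

*Claim 1. Each route is a chordless path, possibly reduced to one vertex.*

This is clear for a route $w_0,\dots,w_l$ with $l=1$. Let $l\ge2$. If $w_i$ and $w_j$ are equal or adjacent with $j\ge i+2$, delete the terms between them. If $w_i=w_{i+1}$, delete one of these two terms that is internal. In both cases we get a valid inequality $a'x\ge r$ with $a'\le a$ and $a'\ne a$, contradicting Lemma 3.1.

*Claim 2. The intersection of two routes is empty or a path.*

Let $y$ and $z$ be distinct common vertices of two routes $P$ and $Q$. Let $\Delta$ be the incidence vector of the interior of $Q[y,z]$ minus that of the interior of $P[y,z]$. Sending $P$ along $Q[y,z]$ gives the load vector $a+\Delta$. Sending $Q$ along $P[y,z]$ instead gives $a-\Delta$.

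By Lemma 3.1, $\Delta=0$. So the two subpaths have the same vertex set. Being chordless, they coincide, and the claim follows.

Let $H$ be the union of the routes. Then (a) holds. The folding is also a folding in $H$, so $ax\ge r$ is valid for $P(H,T(H))$. The tight separators of $G$, intersected with $V(H)$, are tight separators of $H$, and they span $\mathbb R^{V(H)}$. This proves (b). In particular, $H$ has no isolated vertex.

Call a vertex of $H$ a *junction* if it is an end of a route or an end of the intersection of two routes. All terminals of $H$, and all vertices in the image of the placement, are junctions.

If $z$ is not a junction, then all routes through $z$ use the same two edges at $z$. Hence $z$ has degree two in $H$, and $a_z$ is the number of routes through $z$. Two such vertices that are adjacent in $H$ lie on the same routes, so they have the same coefficient. We may therefore take as segments the subpaths of routes between consecutive junctions.

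It remains to count them. Let $z$ be a junction internal to a route $P$. Then some route $Q$ through $z$ does not contain both edges of $P$ at $z$, and so $z$ is an end of $P\cap Q$. By Claim 2, $P$ has at most $2(m-1)$ internal junctions. Hence there are at most $m(2m-1)\le18\,h(r,k)^2$ segments. ■

### 3.3. The finite basis

A *facet graph with right-hand side $r$* is a pair $(H,a)$ with the following properties. The graph $H$ is simple, has no isolated vertex and satisfies Assumptions 1 and 2. The vector $a$ is positive and integral on $V(H)$, and $ax\ge r$ defines a facet of $P(H,T(H))$.

Let $u$ and $v$ be adjacent nonterminal vertices of degree two with $a_u=a_v$. *Stretching* the edge $uv$ means subdividing it by a new vertex $w$ with $a_w=a_u$.

**Lemma 3.2.** *Let $(H',a')$ be obtained from $(H,a)$ by a stretching. Then one is a facet graph with right-hand side $r$ if and only if the other is.*

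**Proof.** The vertices $u$, $v$ and $w$ lie on the same terminal paths of $H'$. So the minimum weight of a separator is the same in both graphs, and a separator of minimum weight contains at most one of these vertices. The tight separators of $H'$ are those of $H$, together with the sets obtained from them by replacing $u$ with $w$.

Suppose that the tight separators of $H$ span $\mathbb R^{V(H)}$. Then one of them contains $u$, and so those of $H'$ span $\mathbb R^{V(H')}$. For the converse, adding coordinate $w$ to coordinate $u$ is a surjective linear map that sends tight separators to tight separators. ■

**Theorem 3.2.** *For every $r\ge1$ there is a finite set $\mathcal B_r$ of facet graphs with right-hand side $r$ that has the following properties.*

(a) *Every pair obtained from a member of $\mathcal B_r$ by stretchings is a facet graph.*

(b) *Let $G$ and $ax\ge r$ be as in Theorem 3.1. Then $G$ has a subgraph $H$, with $V(H)$ the support of $a$, such that $(H,a)$ is obtained by stretchings from a member of $\mathcal B_r$ with at most $54\,h(r,k)^2$ edges.*

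**Proof.** Let $\mathcal B_r$ consist, up to isomorphism, of the facet graphs with right-hand side $r$ and at most $54\,h(r,2r)^2$ edges. Their coefficients are at most $r$, so $\mathcal B_r$ is finite. Part (a) follows from Lemma 3.2.

For (b), take $H$ from Theorem 3.1, and shorten each segment until it has at most two internal vertices. Each step undoes a stretching. By Lemma 3.2 the result is a facet graph, and it has at most three edges per segment. ■

### 3.4. Two examples

The first example shows that the bound in Theorem 3.1(c) must be at least quadratic in $r$. For $r\ge2$, take a clique $C=\{c_0,\dots,c_r\}$, and attach a pendant terminal $t_i$ to each $c_i$. The tight separators $C-c_i$ show that the clique star inequality $x(C)\ge r$ defines a facet.

If $c_ic_j$ or $t_ic_i$ is deleted, then $C\setminus\{c_i,c_j\}$ becomes a separator. So $H$ must be the whole graph. It has no vertex of degree two, and hence needs $\binom{r+2}{2}$ segments.

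The second example explains the choice of $r$ as the parameter. Take an odd cycle $C=u_1w_1u_2w_2\cdots u_pw_py$ and one more nonterminal vertex $z$. Join $z$ to all $u_i$ and to a terminal $t_1$. Join a terminal $t_2$ to all $w_i$, and a terminal $t_3$ to $y$.

**Proposition 3.2.** *In this graph, the inequality*
$$x(C)+p\,x_z\ge p+1 \tag{2}$$
*defines a facet. No point satisfying the terminal path inequalities violates it by more than $\frac12$.*

**Proof.** Each edge of $C$ extends to a terminal path, which passes through $z$ if the edge has an end $u_i$. Summing the $2p+1$ path inequalities gives $2x(C)+2p\,x_z\ge2p+1$. This proves the second statement and, by rounding, the validity of (2).

The minimum vertex covers of $C$ are tight separators, and they span $\mathbb R^{V(C)}$. The set $\{y,z\}$ is also a tight separator. Hence (2) defines a facet. ■

For a stable set facet, the defect used in [12] is twice the largest violation by a point of the edge relaxation. Thus (2) has an arbitrarily large coefficient, although there are only three terminals and the analogue of the defect is at most one.

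## 4. Separation

Let $P_r(G,T)$ be the set of points $x\in[0,1]^V$ that satisfy all valid inequalities $ax\ge s$ with $a\in\mathbb Z_+^V$ and $s\in\{1,\dots,r\}$. These include all star tree, clique star and terminal tree inequalities with at most $r+1$ terminals.

**Theorem 4.1.** *For fixed $r$, the inequalities defining $P_r(G,T)$ can be separated in polynomial time. Moreover, $P_r(G,T)$ is the projection of a polyhedron described by polynomially many variables and inequalities.*

**Proof.** Let $h=h(r,2r)$. By Corollary 2.1 there are finitely many skeletons of order at most $r$. They can be listed by examining all multigraphs with at most $3h$ edges, and each has at most $(n+k)^{2h+2r}$ placements in $G$.

For $x\in[0,1]^V$ and two vertices $y,z$ joined by a route, let $d(y,z)$ be the least $x$-weight of the internal terms of such a route. By Proposition 3.1, $x\in P_r(G,T)$ if and only if
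$$\sum_{w\in V(\Sigma)}x_{\psi(w)}+\sum_{ww'\in E(\Sigma)}d(\psi(w),\psi(w'))\ge s \tag{3}$$
for every skeleton $\Sigma$ of order $s\le r$ and every placement $\psi$ for which the required routes exist. The values $d(y,z)$ are found by shortest path computations. If (3) fails, the shortest routes form a folding whose inequality is violated.

For the second statement, replace $d(y,z)$ in (3) by a variable $D_{yz}$. Impose $D_{yz}\le0$ when $y$ and $z$ are equal or adjacent. Impose $D_{yz}\le D_{yv}+x_v$ when $v\in V$, $vz\in E$ and $D_{yv}$ is defined. These constraints imply $D\le d$, and they hold for $D=d$. ■

The dependence of the exponent on $r$ cannot be removed unless $\mathrm{FPT}=\mathrm{W}[1]$.

**Theorem 4.2.** *Deciding whether a given point lies outside $P_r(G,T)$ is W[1]-hard with parameter $r$.*

**Proof.** We reduce from the clique problem, which is W[1]-hard [8]. Given a graph $J$ and $r\ge2$, let $G$ be obtained by attaching a new pendant terminal to each vertex of $J$. The separators of $G$ are the vertex covers of $J$. Put $x^*_v=(r-1)/r$ for all $v$.

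Let $ax\ge s$ be valid, with $a\in\mathbb Z_+^V$ and $1\le s\le r$. Let $\omega\ge1$ be the largest $a$-weight of a stable set of $J$. Then $a(V)\ge s+\omega$.

We have $(s+1)(r-1)\ge sr$ for $s<r$, and $(r+2)(r-1)\ge r^2$. So $x^*$ can violate the inequality only if $s=r$, $a(V)=r+1$ and $\omega=1$. In that case $a$ is the incidence vector of a clique of size $r+1$. Conversely, such a clique gives a valid inequality that $x^*$ violates. ■

## 5. Conclusion

We have shown that the form of the inequalities in [3] is a general feature of the polytope. Under Assumptions 1 and 2, the nontrivial facets with integer coefficients and a given right-hand side arise from finitely many weighted graphs by stretching. This gives an exact polynomial separation algorithm for each fixed right-hand side.

Our bound on these graphs is polynomial for a fixed number of terminals, but exponential in general. We know no critical graph of order $r$ with $|E|-|V|>\binom{r+1}{2}$. Clique stars attain this value, and by [7] it is the maximum for vertex cover instances. If it is the maximum in general, then Theorem 3.1 holds with $O(r^4)$ segments for any number of terminals. It would also be useful to list the skeletons of order three and four, since each of them yields a separation routine based on shortest paths.
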